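# Sparse Recovery Beyond the Smoothed ℓ⁰ (SL0) Bound: One-Way Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence guarantee of the Smoothed $\ell^0$ (SL0) algorithm rests on one constant of the dictionary, $\gamma=\gamma(n_0)$, which measures how far a null vector can concentrate on $n_0$ coordinates. Once tuned to this constant, SL0 recovers every solution with fewer than $n_0/(2+2\gamma)$ nonzero entries. We ask whether unlimited offline work on the dictionary could buy a better dependence on $\gamma$. We show that the exponent of $\gamma$ can be lowered if and only if every injective function with small circuits has an inverse with small circuits. In particular, unless factoring has polynomial-size circuits, for each $\epsilon>0$ there is a fixed sequence of dictionaries on which no polynomial-size decoder reaches sparsity $n_0/(2(1+\gamma)^{1-\epsilon})$. The measurements are exact, the sparse solution is unique, and the dictionaries have full spark and any prescribed aspect ratio. When the dictionary is part of the input, the same improvement is possible if and only if $\mathrm{NP}=\mathrm{RP}$. Under a subexponential hardness assumption, the SL0 bound is optimal up to a power of $\log\gamma$.

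**Index Terms.** Compressed Sensing (CS), Sparse Decomposition, Null Space Property, Decoding with Preprocessing, One-Way Functions.

## I. Introduction

Sparse solutions of an Underdetermined System of Linear Equations (USLE) are needed in compressed sensing, in source separation and in the decoding of real field codes [3]. Often one dictionary serves for a great many measurements. A long computation on the dictionary is then worthwhile if each measurement can afterwards be decoded quickly.

Given an $n\times m$ dictionary $\mathbf A$ with $m>n$ and a measurement $\mathbf x$, the task is

$$(P_0):\qquad \min\|\mathbf s\|_0\quad\text{s.t.}\quad \mathbf A\mathbf s=\mathbf x ,$$

which is NP-hard in general [4]. The dictionary has the *Unique Representation Property* (URP), or full spark, if every $n$ of its columns are independent. In that case a solution with at most $n/2$ nonzero entries is the only sparsest one.

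The SL0 algorithm [2] attacks $(P_0)$ through a sequence of smooth approximations of the $\ell^0$ norm. Mohimani, Babaie-Zadeh, Gorodnitsky and Jutten [1] analyzed it in terms of the smallest number $\gamma=\gamma(n_0)$ such that

$$\|\mathbf v_I\|^2\le\gamma\,\|\mathbf v_{I^c}\|^2\qquad\text{whenever }\mathbf A\mathbf v=\mathbf 0,\ |I|\le n_0. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm. Their Theorem 6 gives convergence to a solution with $k$ nonzero entries if

$$k<\frac{n_0}{2(1+\gamma)} . \tag{2}$$

The parameters of the algorithm are computed from $n_0$ and $\gamma$, and the authors observe that evaluating $\gamma$ is impractical at large scale. For a general dictionary, (2) is therefore a statement about a decoder that has been tuned offline. This suggests a question. If the decoder may be built with unlimited knowledge of $\mathbf A$, how much of the gap between (2) and the uniqueness bound $k\le n_0/2$ can be closed?

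Known lower bounds do not answer this.

- Zhang, Wainwright and Jordan [5] and Gupte, Vafa and Vaikuntanathan [6] relate the difficulty of sparse regression to restricted eigenvalues, using noisy observations.
- Axiotis and Sviridenko [7] conjectured that sparse optimization needs a support size linear in the restricted condition number. Lin, Mirrokni and Woodruff [8] proved this under a Small-Set Expansion hypothesis, which is the closest result to ours. Their matrices depend on the instance and have full column rank, so exact measurements would be decoded by linear algebra.
- Hardness with preprocessing goes back to Bruck and Naor [9], and there are strong recent gap reductions for sparse vectors and closest codewords (see [10], [11]). These do not promise a unique solution.
- Kudria and Luo [12] proved NP-hardness, under randomized reductions, of decoding binary codes below half the minimum distance, with the code given as input.

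To our knowledge, no lower bound matching (2) was known for exact measurements on a fixed dictionary.

### A. The Relaxed Bound and Overview of the Results

Fix rationals $0<\beta<\alpha<1$. Throughout the paper $n=\alpha m$ and $n_0=\beta m$ are integers. For a fixed $0<\epsilon<1$ we consider the relaxed sparsity bound

$$k\le\frac{n_0}{2(1+\gamma)^{1-\epsilon}} . \tag{3}$$

Our main construction, Theorem 3, turns a Boolean circuit for an injective function $F$ into a dictionary with the URP. The dictionary depends only on the circuit. Each input $w$ becomes a signal obeying (3), and the measurement of that signal can be computed from $F(w)$ alone. Decoding therefore inverts $F$. We draw three conclusions.

1. Polynomial-size decoders tailored to the dictionary can reach (3) if and only if there are no injective one-way functions, in the worst-case circuit sense (Theorem 4).
2. A randomized polynomial-time algorithm that receives the dictionary as input can reach (3) if and only if $\mathrm{NP}=\mathrm{RP}$ (Theorem 5).
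3. If some injective function is subexponentially hard to invert, then (2) cannot even be improved by a certain power of $\log\gamma$ (Theorem 6).

These are worst-case statements about dictionaries, and our bound on $\gamma$ grows with $m$. We do not determine the best constant in (2).

The proof occupies Sections II to V. Section II encodes a circuit as a linear system with an $\ell^1$ lower bound on vectors far denser than its intended solutions. Section III converts this into a bound of the form (1). Section IV obtains the URP and the prescribed proportions. Section V assembles the construction and proves the three conclusions.

## II. A Stable Linear Encoding of Circuits

Three known ideas are used in this section: the lossless expanders of Kalev and Ta-Shma [13], the testing of three-dimensional tensor codes by planes [14], and recursive proof composition [15]. Gluing local lists into global objects has also been studied, for example in [16]. What we need in addition is a version for signed real weights, with lists much longer than the number of tests.

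### A. Basic Definitions

A *circuit of size $N$* has at most $N$ inputs, $N$ outputs and $N$ gates of fan-in two. It computes a partial function, whose domain is the set of inputs on which a designated gate equals $1$.

A vector is *$B$-sparse* if it has at most $B$ nonzero entries. For a partial map $\phi$ between finite sets, write

$$(\phi_*\mathbf z)(b)=\sum_{a:\,\phi(a)=b}z(a).$$

Then $\|\phi_*\mathbf z\|_1\le\|\mathbf z\|_1$, with equality if $\phi$ is defined and injective on the support of $\mathbf z$.

**Definition 1.** A *network* of length $d$ over a finite alphabet $\Sigma$ is a directed graph, without loops or isolated vertices, carrying the following data.

- Each vertex $v$ has a label set $\Sigma^{d_v}$ with $d_v\le d$. Some vertices are called *outputs*.
- Each edge $e=(u,v)$ has a partial map $\phi_e$ from labels of $u$ to labels of $v$.
- The map $\phi_e$ is described by constraints on $(a,b,g)\in\Sigma^{d_u}\times\Sigma^{d_v}\times\Sigma^{d_e}$, where $d_e\le d$. Each constraint is an arbitrary relation among at most three symbols. Exactly one auxiliary string $g$ satisfies all constraints if $\phi_e(a)=b$, and none does otherwise.

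The *size* is the number of vertices plus edges. A labeling $(a_v)$ is *consistent* if $\phi_e(a_u)=a_v$ on every edge.

**Definition 2.** A *weighting* $\mathbf z=(\mathbf z_v)$ assigns to each vertex a real vector indexed by its labels. It is $B$-sparse if every $\mathbf z_v$ is. Its *defect* on $e=(u,v)$ is

$$\mathrm{def}_e(\mathbf z)=\|\phi_{e*}\mathbf z_u-\mathbf z_v\|_1+\sum_{a\notin\operatorname{dom}\phi_e}|z_u(a)| .$$

Its *residual* $\mathrm{res}(\mathbf z)$ is the maximum of all defects and of the norms $\|\mathbf z_o\|_1$ at the outputs $o$. The network is *$(B,C)$-stable* if every $B$-sparse weighting satisfies

$$\max_v\|\mathbf z_v\|_1\le C\,\mathrm{res}(\mathbf z).$$

*Example.* A circuit of size $N$ for $F$ gives a network of length $N$ over $\{0,1\}$. It has one edge, from a vertex $u$ to an output $o$, with map $F$ and with the gate values as auxiliary string. If $F$ is injective, then $\|\mathbf z_u\|_1\le\mathrm{def}(\mathbf z)+\|\mathbf z_o\|_1$. So this network is $(B,2)$-stable for every $B$. Its label sets are exponentially large, and the rest of the section shrinks them.

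**Remark 1.** Let $\boldsymbol\nu$ be a vector indexed by the triples $(a,b,g)$ that satisfy the constraints of $e$. Let $\boldsymbol\nu^a$ and $\boldsymbol\nu^b$ be its images under the projections to $a$ and $b$. Since $a$ determines the triple, the triangle inequality gives

$$\|\boldsymbol\nu^a\|_1=\|\boldsymbol\nu\|_1,\qquad \mathrm{def}_e(\mathbf z)\le\|\mathbf z_u-\boldsymbol\nu^a\|_1+\|\mathbf z_v-\boldsymbol\nu^b\|_1 . \tag{4}$$

### B. The few collisions property

Fix positive integers $B,\Delta,t,h$ and a prime $p$ with

$$t+3\le\Delta,\qquad h^{t-1}>4Bt\Delta,\qquad p\ge200\,th\Delta^2, \tag{5}$$

and put $\eta=1/(200\Delta)$. A *seed* is a pair $y=(\xi,\mathbf i)$, where $\xi\in\mathbb F_p$ and $\mathbf i$ is a triple $1\le i_1<i_2<i_3\le\Delta$. Let $Y$ be the set of seeds.

Let $U$ be a nonzero finite vector space over $\mathbb F_p$. Identify $a\in U^\Delta$ with the polynomial $f=\sum_ia_iX^{i-1}$, and define

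$$\pi_y(a)=\big(f(\xi),f'(\xi),\dots,f^{(t-1)}(\xi),\,a_{i_1},a_{i_2},a_{i_3}\big)\in U^{t+3}.$$

This map is given by a matrix over $\mathbb F_p$ that does not depend on $U$. For a real vector $\mathbf z$ indexed by $U^\Delta$, let $\mathbf z^y$ keep one entry of largest magnitude in each fiber of $\pi_y$ and set the others to zero.

Part 1 of the next lemma adapts the argument of [13]. Part 2 is the passage from expansion to an $\ell^1$ bound, as in [17].

**Lemma 1.** Fix the triple $\mathbf i$ and let $\xi$ be uniform in $\mathbb F_p$.

1. If $S\subseteq U^\Delta$ and $|S|\le4B$, then $\mathbb E\,|\pi_y(S)|\ge(1-\eta)|S|$.
2. If $\mathbf z$ is $4B$-sparse, then

$$\mathbb E\,\|\mathbf z-\mathbf z^y\|_1\le\eta\|\mathbf z\|_1,\qquad \|\mathbf z\|_1\le2\max_\xi\|\pi_{y*}\mathbf z\|_1 . \tag{6}$$

*Proof:* Identify $U$ with a finite extension field of $\mathbb F_p$, and let $S\ne\emptyset$. Consider polynomials $Q\in U[Z_0,\dots,Z_{t-1}]$, of degree less than $h$ in each variable, such that

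$$Q[f]:=Q(f,f',\dots,f^{(t-1)})=0\qquad\text{for all }f\in S.$$

Each $Q[f]$ has degree less than $th\Delta$ in $X$. So there are at most $4Bth\Delta<h^t$ linear conditions, and a nonzero $Q$ exists. Take one of least total degree. It is not constant, so let $Z_j$ be the last variable that occurs in it. As $h<p$, the derivative $Q_j=\partial Q/\partial Z_j$ is nonzero. By minimality, $Q_j[f]\ne0$ for some $f\in S$.

Suppose that $Q_j[f](\xi)\ne0$ and that $\pi_y(g)=\pi_y(f)$ for some other $g\in S$. Then $g-f$ vanishes at $\xi$ to an order $l$ with $t\le l<p$, and its $i$-th derivative vanishes to order exactly $l-i$ for $i\le j$. Expand $Q[g]-Q[f]$ in these derivatives. The term $Q_j[f]\,(g-f)^{(j)}$ has order exactly $l-j\ge1$. The other linear terms have larger order, and the nonlinear terms have order at least $2(l-j)$. This contradicts $Q[g]=Q[f]=0$.

Hence $f$ collides with another element of $S$ with probability at most $th\Delta/p\le\eta$. Removing $f$ and using induction proves part 1.

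For part 2, let $S_\theta=\{a:|z(a)|>\theta\}$. Then

$$\|\mathbf z-\mathbf z^y\|_1=\int_0^\infty\big(|S_\theta|-|\pi_y(S_\theta)|\big)\,d\theta ,$$

which gives the first inequality. The second follows from $\|\pi_{y*}\mathbf z\|_1\ge\|\mathbf z\|_1-2\|\mathbf z-\mathbf z^y\|_1$. ∎

### C. From local to global consistency

An *array* is an element $W\in U^{\Delta\times\Delta\times\Delta}$. A *cell* is a triple $c\in(Y\cup\{*\})^3$ other than $(*,*,*)$. It is a *plane*, a *line* or a *point* according as it has two stars, one or none. The view $\pi_cW$ is obtained by applying $\pi_{c_i}$ along each axis $i$ with $c_i\ne*$. Operations along different axes commute.

The *cube* over $U$ has the cells as vertices. The labels of a cell are all three-dimensional tables over $U$ with side $\Delta$ on the starred axes and side $t+3$ on the others. An edge replaces one star by a seed $y$, and its map applies $\pi_y$ along that axis. Lemma 1 applies to each such map, since the other two axes can be absorbed into the vector space.

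The planes $(y,*,*)$ are called *slices*. For them we abbreviate $\pi_cW$ to $\pi_yW$ and $\mathbf z_c$ to $\mathbf z_y$.

**Lemma 2.** Let $\mathbf z$ be a $4B$-sparse weighting of the cube with $\nu=\max_c\|\mathbf z_c\|_1>0$. Suppose that all defects are at most $\eta\nu$. Then there are an array $W$ and a sign $\pm$ such that $\pm z_y(\pi_yW)>0$ for at least $3/4$ of the seeds $y$.

*Proof:* Scale so that $\nu=1$. For $\tau\ne0$ let $S^\tau(\mathbf f)=\{a:f(a)/\tau>1\}$. Then

$$\int_{\mathbb R}|S^\tau(\mathbf f)\,\triangle\,S^\tau(\mathbf g)|\,d\tau=\|\mathbf f-\mathbf g\|_1 . \tag{7}$$

**Step 1:** We define a matching on each edge. Let $e=(u,v)$ insert the seed $y$. Match $a\in S^\tau(\mathbf z_u^y)$ with $\phi_e(a)$ whenever $\phi_e(a)\in S^\tau(\mathbf z_v)$. Since $\phi_e$ is injective on the support of $\mathbf z_u^y$, this is a partial matching between $S^\tau(\mathbf z_u)$ and $S^\tau(\mathbf z_v)$. Let $\chi_e(\tau)$ count the unmatched elements of both sets. By (7),

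$$\int\chi_e\,d\tau=\|\mathbf z_u-\mathbf z_u^y\|_1+\|\phi_{e*}\mathbf z_u^y-\mathbf z_v\|_1\le2\|\mathbf z_u-\mathbf z_u^y\|_1+\eta .$$

For a fixed cell $u$ and a fixed starred axis, (6) gives

$$\mathbb E_y\int\chi_e\,d\tau\le3\eta . \tag{8}$$

**Step 2:** We show that the planes $(*,*,y_3)$ have large average norm. Along an edge the norm rises by at most $\eta$, so some plane has norm at least $1-2\eta$. Along an edge it falls by at most $\int\chi_e\,d\tau$. Thus passing from a plane to a random plane of another direction, through their common line, loses at most $4\eta$ on average. After at most two such passages,

$$\mathbb E_{y_3}\|\mathbf z_{(*,*,y_3)}\|_1\ge1-10\eta\ge\tfrac12 . \tag{9}$$

**Step 3:** For independent uniform seeds $y_1,y_2,y_3$, consider the two walks

$$(*,*,y_3)\to(y_1,*,y_3)\leftarrow(y_1,*,*)\to(y_1,y_2,*)\to(y_1,y_2,y_3),$$

$$(*,*,y_3)\to(*,y_2,y_3)\leftarrow(*,y_2,*)\to(y_1,y_2,*)\to(y_1,y_2,y_3).$$

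Carry each $a\in S^\tau(\mathbf z_{(*,*,y_3)})$ along both walks by the matchings. Say that $a$ is *lost* if it reaches an element that is unmatched on the next edge. Matchings are injective, so the number of lost labels is at most the sum of $\chi_e(\tau)$ over the eight steps. By (8), its expected integral is at most $24\eta$. Comparing with (9), we can fix $\tau$, $y_3$ and $a$ so that $a$ is lost for at most a fraction $48\eta$ of the pairs $(y_1,y_2)$. Call the other pairs *good*.

The label reached at $(y_1,*,*)$ depends only on $y_1$, and we call it $a_1(y_1)$. Define $a_2(y_2)$ at $(*,y_2,*)$ in the same way. For a good pair, commutativity shows that both walks end at the image of $a$ in the point $(y_1,y_2,y_3)$. The walks share their last edge, so they also agree one step earlier. Thus $a_1(y_1)$ and $a_2(y_2)$ have the same image in the line $(y_1,y_2,*)$.

**Step 4:** Draw $y_1$ and $y_2^{(1)},\dots,y_2^{(\Delta)}$ independently, and let $\xi_j$ be the field element of $y_2^{(j)}$. The probability that two $\xi_j$ coincide, or that some pair $(y_1,y_2^{(j)})$ is not good, is at most

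$$\Delta^2/p+48\Delta\eta<1/4 .$$

So we can fix seeds $y_2^{(j)}$ with distinct $\xi_j$ such that at least $3/4$ of the $y_1$ form good pairs with all of them.

By interpolation along the second axis, there is an array $W$ whose value at each $\xi_j$ is the undifferentiated part of $a_2(y_2^{(j)})$. For each of the above $y_1$, the labels $a_1(y_1)$ and $\pi_{y_1}W$ are polynomials of degree less than $\Delta$ along the second axis. By Step 3 they agree at every $\xi_j$, so they are equal. Since $a_1(y_1)\in S^\tau(\mathbf z_{y_1})$, the claim holds with the sign of $\tau$. ∎

**Lemma 3.** Let $\mathbf z$ be a $B$-sparse weighting of the cube with all defects at most $\delta$. Then there is a $2B$-sparse vector $\boldsymbol\mu$, indexed by arrays, such that

$$\|\mathbf z_c-\pi_{c*}\boldsymbol\mu\|_1\le200\Delta\,\delta\qquad\text{for every cell }c. \tag{10}$$

*Proof:* Start with an empty list $\mathcal L$. As long as possible, add an array $W\notin\mathcal L$ such that $\pi_yW\in\operatorname{supp}\mathbf z_y\cup\pi_y(\mathcal L)$ for at least $3/4$ of the seeds.

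Each addition raises the average size of this union by at most $1/4$. While $|\mathcal L|\le4B$, Lemma 1 therefore gives $(1-\eta)|\mathcal L|\le B+|\mathcal L|/4$. So the process stops with $|\mathcal L|\le2B$.

Let $\boldsymbol\mu$ minimize $\mathbb E_y\|\mathbf z_y-\pi_{y*}\boldsymbol\mu\|_1$ among vectors supported on $\mathcal L$. The weighting $\mathbf z'_c=\mathbf z_c-\pi_{c*}\boldsymbol\mu$ is $3B$-sparse and has the same defects as $\mathbf z$.

If (10) fails, Lemma 2 applies to $\mathbf z'$ and gives an array $W$ and a sign. Since the process has stopped, $W\in\mathcal L$. Change $\mu(W)$ by a small amount $\theta>0$ in the direction of that sign. The objective falls by at least $3\theta/4-\theta/4>0$, a contradiction. ∎

### D. Shortening the labels

**Lemma 4.** Let $d$ exceed an absolute constant and let $B\ge1$. From a network $\mathcal N$ of length $d$ one can construct a network $\mathcal N'$ of length $d^{0.9}$ with the following properties, for some prime $p\le d\,B^{2/d^{1/12}}$.

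1. The size grows by a factor of at most $p^8$, and the alphabet by a factor of at most $p$.
2. A consistent labeling of $\mathcal N$ induces one of $\mathcal N'$, from which it can be read back. The new output labels depend only on the old output labels.
3. If $\mathcal N$ is $(2B,C)$-stable with $C\ge1$, then $\mathcal N'$ is $(B,p^8C)$-stable.

*Proof:* Take

$$\Delta=\lceil d^{1/3}\rceil,\qquad t=\lceil d^{1/12}\rceil,\qquad h=\lceil2B^{1/(t-1)}\rceil,$$

and a prime $p$ between $200th\Delta^2$ and $400th\Delta^2$. For large $d$, both (5) and the stated bound on $p$ hold.

**Step 1:** We construct $\mathcal N'$. Embed $\Sigma$ in the smallest space $\Sigma'=\mathbb F_p^r$, $r\ge1$, that can hold it. Pad all strings with zeros to length $\Delta^3$. To each edge add constraints saying that the padding is zero and that the other symbols lie in $\Sigma$. A label is now an array over $\Sigma'$, and a triple $(a,b,g)$ is an array over $(\Sigma')^3$.

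Replace each vertex by a cube over $\Sigma'$ and each edge by a cube over $(\Sigma')^3$. All cells in the cube of an output become outputs.

Call a constraint *visible for $\mathbf i$* if the first array index of each of its symbols belongs to $\mathbf i$. Every constraint is visible for some $\mathbf i$, and it can then be checked on any slice with seed $(\xi,\mathbf i)$.

For each old edge $e=(u,v)$ and each seed $y=(\xi,\mathbf i)$, add two *links*. They run from slice $y$ of the cube of $e$ to slice $y$ of the cubes of $u$ and of $v$. Their maps extract the $a$-part and the $b$-part respectively. Both are defined exactly on the labels that satisfy all constraints visible for $\mathbf i$.

**Step 2:** We check the length and parts 1 and 2. A link is described by equalities and visible constraints, with no auxiliary symbols. On an edge inside a cube, each symbol of the image is a linear combination of $\Delta$ symbols. We describe it by its successive partial sums. Labels and auxiliary strings then have at most $3(t+3)^2\Delta^2=O(d^{5/6})$ symbols, which is below $d^{0.9}$.

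A cube with its links has size at most $34|Y|^3\le34p^3\Delta^9\le p^8$. This proves part 1.

For part 2, label each cube by the views of the corresponding label $a_v$ or triple $(a_u,a_v,g)$. Every symbol of $a_v$ appears in some slice.

**Step 3:** To prove part 3, let $\mathbf z$ be a $B$-sparse weighting of $\mathcal N'$ with residual $\delta$. Lemma 3 gives $2B$-sparse vectors $\boldsymbol\mu_v$ and $\boldsymbol\mu_e$ whose views are within $O(\Delta\delta)$ of $\mathbf z$ on the respective cubes. All implied constants are absolute.

Fix $e$ and $\mathbf i$, and restrict $\boldsymbol\mu_e$ to the arrays that violate a constraint visible for $\mathbf i$. For $y=(\xi,\mathbf i)$, the image of this restriction under $\pi_y$ is the part of $\pi_{y*}\boldsymbol\mu_e$ outside the domain of the links. That part has norm $O(\Delta\delta)$, by (10) and the defects of the links. By (6), the restriction itself has norm $O(\Delta\delta)$.

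Let $\boldsymbol\nu_e$ be the restriction of $\boldsymbol\mu_e$ to the arrays satisfying all constraints. Summing over $\mathbf i$ gives

$$\|\boldsymbol\mu_e-\boldsymbol\nu_e\|_1=O(\Delta^4\delta). \tag{11}$$

**Step 4:** The first link sends $\pi_{y*}\boldsymbol\nu_e$ to $\pi_{y*}\boldsymbol\nu_e^a$. So (10), (11) and the defect of that link give $\|\pi_{y*}(\boldsymbol\nu_e^a-\boldsymbol\mu_u)\|_1=O(\Delta^4\delta)$ for every $y$. The vector $\boldsymbol\nu_e^a-\boldsymbol\mu_u$ is $4B$-sparse. By (6), and the same argument for the second link,

$$\|\boldsymbol\nu_e^a-\boldsymbol\mu_u\|_1+\|\boldsymbol\nu_e^b-\boldsymbol\mu_v\|_1=O(\Delta^4\delta). \tag{12}$$

Let $\bar{\boldsymbol\mu}_v$ be the restriction of $\boldsymbol\mu_v$ to the old labels of $v$. Since $\boldsymbol\nu_e^a$ and $\boldsymbol\nu_e^b$ are supported on old labels, (12) also holds with $\bar{\boldsymbol\mu}$ in place of $\boldsymbol\mu$. Since no vertex is isolated, (12) also gives $\|\boldsymbol\mu_v-\bar{\boldsymbol\mu}_v\|_1=O(\Delta^4\delta)$.

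By (4), the $2B$-sparse weighting $\bar{\boldsymbol\mu}$ of $\mathcal N$ has defects $O(\Delta^4\delta)$. At an output $o$, (6) and (10) give $\|\boldsymbol\mu_o\|_1=O(\Delta\delta)$. Stability of $\mathcal N$ now yields $\|\boldsymbol\mu_v\|_1=O(C\Delta^4\delta)$ for every $v$.

The same bound follows for $\boldsymbol\nu_e$ by (4) and (12), then for $\boldsymbol\mu_e$ by (11), and finally for every vertex of $\mathcal N'$ by (10). For large $d$ it is at most $p^8C\delta$. ∎

### E. The choice of parameters of the encoding

**Theorem 1.** Let $L$ exceed an absolute constant, let $N\ge L$, and put $B=N^L$ and $D=N^{300}$. From a circuit of size $N$ for $F$ one can compute, in time $N^{O(L^{12})}$, a matrix $\boldsymbol\Phi$ with the following properties.

1. Its entries are $0,\pm1$, and each column has between $1$ and $D$ nonzero entries.
2. For each $w\in\operatorname{dom}F$ there is a $D$-sparse zero-one vector $\mathbf z(w)$ with $\boldsymbol\Phi\mathbf z(w)=\mathbf b(F(w))$. The map $\mathbf b$, the map $w\mapsto\mathbf z(w)$ and its inverse are computable within the same time bound.
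3. If $F$ is injective, then

$$\|\mathbf z\|_1\le D\,\|\boldsymbol\Phi\mathbf z\|_1\qquad\text{for all }B\text{-sparse }\mathbf z. \tag{13}$$

*Proof:* Let $d_j=N^{0.9^j}$, and let $J$ be the first index with $d_J\le L^{12}$. Then $J=O(\log\log N)$, so $2^JB\le N^{2L}$.

Start from the network of the Example. For $j=0,\dots,J-1$, apply Lemma 4 with length $d_j$ and sparsity $2^{J-j-1}B$. The primes satisfy

$$p_j\le d_j\,N^{4L/d_j^{1/12}} .$$

For $j<J$ we have $d_j^{1/12}>L$. If $L\ge2^9$, these numbers at least double when $j$ decreases by one, so $\sum_{j<J}L/d_j^{1/12}\le2$. Also $\prod_jd_j\le N^{10}$. Hence

$$\prod_{j<J}p_j\le N^{18}.$$

The final network has length $L^{12}$, size at most $3N^{144}$ and at most $2N^{18}$ alphabet symbols. If $F$ is injective, it is $(B,2N^{144})$-stable.

Index the columns of $\boldsymbol\Phi$ by the pairs (vertex, label) of this network. Its rows are the following linear forms:

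- $(\phi_{e*}\mathbf z_u-\mathbf z_v)(b)$, for every edge $e=(u,v)$ and label $b$ of $v$;
- $z_u(a)$, for every such edge and label $a\notin\operatorname{dom}\phi_e$;
- $z_o(a)$, for every output $o$ and label $a$.

A column has one nonzero entry for each incident edge, and one more at an output. This gives part 1.

Let $\mathbf z(w)$ be the indicator of the labeling induced by $(w,F(w))$. The first two kinds of rows vanish on it, and the third kind depends only on $F(w)$. This gives the identity in part 2. Part 3 follows from $\mathrm{res}(\mathbf z)\le\|\boldsymbol\Phi\mathbf z\|_1$ and $6N^{288}\le D$.

For the running time, store constraints as truth tables and merge those on the same symbols. Every intermediate network then has a description of size $N^{O(1)}$. Induced labelings are easy to compute, because auxiliary strings consist of gate values or partial sums. Listing all labels and maps of the final network takes time $N^{O(L^{12})}$. ∎

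**Remark 1.** The exponent in $D$ does not depend on $L$. So the range of validity of (13) can be any fixed power of $N$, while the loss in (13) and the sparsity of $\mathbf z(w)$ stay at most $N^{300}$.

## III. Bounding the Null Space Constant

Inequality (13) alone does not give the bound on $\gamma$ that we need. A large entry of a null vector could be cancelled by a huge number of tiny entries with almost no energy. We prevent this by using partial sums of the equations as coordinates, so that the cancelling mass appears at every intermediate scale. For other ways in which short equations control the spread of null vectors, see [18], [19].

Arrange the column indices of $\boldsymbol\Phi$ as the leaves of a balanced binary tree, with at most $H$ nodes on each path from the root. Identify a node with the set $J$ of leaves below it. For each row $i$ and node $J$, put

$$(\mathbf T\mathbf z)_{i,J}=\sum_{j\in J}\Phi_{ij}z_j .$$

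The map $\mathbf T$ is injective, because no column of $\boldsymbol\Phi$ is zero. Each column of $\mathbf T$ has at most $DH$ nonzero entries, all equal to $\pm1$.

**Lemma 5.** Assume (13), and let $\Gamma_0=51D^4H^4B$. If $\boldsymbol\Phi\mathbf z=\mathbf 0$ and $\mathbf g=\mathbf T\mathbf z$, then

$$\|\mathbf g\|^2\le\Gamma_0\|\mathbf g_{I^c}\|^2\qquad\text{whenever }|I|\le B/2. \tag{14}$$

*Proof:* Let $\tau$ be the $B$-th largest magnitude in $\mathbf g$, with $\tau=0$ if $\mathbf g$ has fewer than $B$ coordinates. Fewer than $B$ entries exceed $\tau$ in magnitude.

*Mark* $(i,J)$ if $|g_{i,J'}|>\tau$ for some node $J'\subseteq J$. At most $BH$ pairs are marked. The *frontier* consists of the unmarked pairs whose parent is marked. It has at most $2BH$ elements, each of magnitude at most $\tau$.

Let $\mathbf z^\circ$ keep the entries of $\mathbf z$ of magnitude greater than $\tau$. A leaf $(i,\{j\})$ is marked exactly when $\Phi_{ij}z_j^\circ\ne0$. In particular $\mathbf z^\circ$ is $B$-sparse.

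At an unmarked pair, $\mathbf T\mathbf z^\circ$ vanishes. A marked node is the disjoint union of the marked leaves and the frontier nodes below it, so at a marked pair

$$g_{i,J}=(\mathbf T\mathbf z^\circ)_{i,J}+\sum_{\substack{(i,J')\text{ in the frontier}\\ J'\subset J}}g_{i,J'} . \tag{15}$$

The entries of $\mathbf g$ at the roots are zero. Therefore $\|\boldsymbol\Phi\mathbf z^\circ\|_1\le2BH\tau$, and (13) gives $\|\mathbf z^\circ\|_1\le2DBH\tau$. Summing (15) in absolute value, the marked entries have total magnitude at most

$$DH\|\mathbf z^\circ\|_1+H\cdot2BH\tau\le4D^2H^2B\tau .$$

Hence $\|\mathbf g_I\|\le\|\mathbf g_I\|_1\le5D^2H^2B\tau$. On the other hand $\|\mathbf g_{I^c}\|^2\ge B\tau^2/2$. Together these give (14). ∎

## IV. Large Random Gaussian Matrices with Prescribed Null Vectors

We first raise the order in (14) from $B/2$ to a constant fraction of the dimension. We use Esseen's inequality [20]: there is an absolute constant $C_E$ such that, for independent $X_j$ with independent copies $X_j'$ and any $\theta>0$,

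$$\mathbb P\Big\{\Big|\sum_jX_j\Big|\le\theta\Big\}\le C_E\Big(\sum_j\mathbb E\min\big\{(X_j-X_j')^2/\theta^2,\,1\big\}\Big)^{-1/2}. \tag{16}$$

Put $\zeta=(1-\alpha)/4$, and fix an integer $K\ge1$ with $C_E(K/2)^{-1/2}\le\zeta$.

**Lemma 6.** Let all vectors of a subspace $V_0\subseteq\mathbb R^{m_0}$ satisfy (14), with $\Gamma_0\ge B$. Let $m\ge(m_0\Gamma_0)^4$, and let $\rho$ be a power of two in $[K/B,2K/B]$. Let $\mathbf R$ be an $m\times m_0$ matrix with independent entries, equal to $\pm1$ with probability $\rho/2$ each and to $0$ otherwise. With probability tending to $1$ as $B\to\infty$:

1. $\mathbf R$ is injective, and each column has at most $2\rho m$ nonzero entries.
2. With $\Gamma_1=4K\Gamma_0/\zeta$, every $\mathbf v\in\mathbf RV_0$ satisfies

$$\|\mathbf v\|^2\le\Gamma_1\|\mathbf v_{I^c}\|^2\qquad\text{whenever }|I|\le n. \tag{17}$$

*Proof:* The expected squared Frobenius norm of $\mathbf R^T\mathbf R/(\rho m)-\mathbf I$ is at most $m_0^2/(\rho m)$, which tends to zero. So with probability tending to $1$,

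$$\tfrac12\rho m\|\mathbf g\|^2\le\|\mathbf R\mathbf g\|^2\le2\rho m\|\mathbf g\|^2\qquad\text{for all }\mathbf g. \tag{18}$$

This gives part 1.

Let $\mathbf g\in V_0$ be a unit vector and let $\theta^2=2/(B\Gamma_0)$. Either more than $B/2$ entries of $\mathbf g$ exceed $\theta$ in magnitude, or by (14) the remaining entries have energy at least $B\theta^2/2$. In both cases

$$\sum_j\min\{g_j^2/\theta^2,1\}\ge B/2 .$$

For $X_j=R_{ij}g_j$ and large $B$, we have $|X_j-X_j'|=|g_j|$ with probability at least $2\rho(1-\rho)\ge\rho$. So (16) gives $\mathbb P\{|(\mathbf R\mathbf g)_i|\le\theta\}\le\zeta$. By Hoeffding's inequality, the probability that more than $2\zeta m$ entries are this small is at most $e^{-2\zeta^2m}$.

The unit sphere of $V_0$ has a net of radius $\theta/(2\sqrt{m_0})$ with at most $(1+4\sqrt{m_0}\,\Gamma_0)^{m_0}=e^{o(m)}$ points. Rows of $\mathbf R$ have norm at most $\sqrt{m_0}$. By a union bound, with probability tending to $1$, every unit $\mathbf g\in V_0$ has at least $(1-2\zeta)m=n+2\zeta m$ entries of $\mathbf R\mathbf g$ of magnitude above $\theta/2$. Thus

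$$\|(\mathbf R\mathbf g)_{I^c}\|^2\ge\frac{\zeta m}{B\Gamma_0}\qquad\text{for }|I|\le n.$$

Comparing with (18) proves (17). ∎

**Theorem 2.** Let all vectors of a subspace $V\subseteq\mathbb R^m$ satisfy (17), with $\Gamma_1\ge1$, and let $\mathbf P$ be the orthogonal projector onto $V^\perp$. Let $\mathbf G$ be an $n\times m$ matrix of independent standard Gaussian entries, rounded to multiples of $4^{-m}$. There is a power of two $\lambda$, depending only on $\alpha,\beta,m,\Gamma_1$, such that with probability tending to $1$ as $m\to\infty$, the matrix $\mathbf A=\lambda\mathbf G\mathbf P$ has the URP and

$$\|\mathbf A\mathbf s\|\ge\|\mathbf s\|\ \text{ for all }n_0\text{-sparse }\mathbf s,\qquad\|\mathbf A\|_2^2\le C_{\alpha,\beta}\,\Gamma_1 . \tag{19}$$

*Proof:* Let $\mathbf s$ be supported on $I$ with $|I|\le n$. For $\mathbf v\in V$, (17) gives $\langle\mathbf s,\mathbf v\rangle^2\le(1-1/\Gamma_1)\|\mathbf s\|^2\|\mathbf v\|^2$. Hence

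$$\|\mathbf P\mathbf s\|^2\ge\|\mathbf s\|^2/\Gamma_1 . \tag{20}$$

In particular, for $|I|=n$ the column submatrix $\mathbf P_I$ has rank $n$. Reveal the rows of $\mathbf G$ one at a time. A row of $\mathbf G\mathbf P_I$ lies in the span of the earlier ones only if the row of $\mathbf G$ lies in a certain proper subspace. This has probability at most $4^{-m}$, since no entry takes any value with larger probability. So the URP fails with probability at most $2^mn4^{-m}$.

Let $\tilde{\mathbf G}$ be the matrix before rounding. By [21, Theorem II.13],

$$\mathbb P\{\|\tilde{\mathbf G}\|_2>\sqrt m+\sqrt n+r\}\le e^{-r^2/2},$$

so we may assume $\|\tilde{\mathbf G}\|_2\le3\sqrt m$. For a unit vector $\mathbf u$ and $0<\omega<1$, bounding the Gaussian density by its maximum gives

$$\mathbb P\{\|\tilde{\mathbf G}\mathbf u\|\le5\omega\sqrt m\}\le\big(5\omega\sqrt{e/\alpha}\big)^n .$$

For each $|I|=n_0$, take an $\omega$-net of the unit sphere in the range of $\mathbf P_I$. These nets have at most $2^m(3/\omega)^{n_0}$ points in all. Since $\beta<\alpha$, a small constant $\omega$ makes the union bound at most $2^{-m}$. Outside this event, $\|\tilde{\mathbf G}\mathbf u\|\ge2\omega\sqrt m$ on all these spheres.

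Rounding changes the matrix by at most $m4^{-m}$ in norm. So for large $m$ we have $\|\mathbf G\mathbf u\|\ge\omega\sqrt m$ on these spheres, and $\|\mathbf G\|_2\le4\sqrt m$. Choose $\lambda$ with $1\le\lambda\omega\sqrt{m/\Gamma_1}<2$. Then (20) gives (19) with $C_{\alpha,\beta}=64/\omega^2$. ∎

## V. Finalizing the Hardness Analysis

We now combine Sections II to IV, and then apply the result in three settings.

**Theorem 3.** There are a constant $c=c(\alpha,\beta)$ and a randomized algorithm with the following behavior. Its input is a circuit of size $N$ for $F$ and an integer $L$ with $c\le L\le N$. In time $N^{L^c}$ it outputs a rational $n\times m$ dictionary $\mathbf A$ and circuits for three maps $\mathbf s(\cdot)$, $\mathbf x(\cdot)$ and $\mathrm{read}(\cdot)$. If $F$ is injective, then with probability at least $0.9$ both of the following hold.

1. $\mathbf A$ has the URP, $\|\mathbf A\mathbf s\|\ge\|\mathbf s\|$ for all $n_0$-sparse $\mathbf s$, and

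$$1+\gamma(n_0)\le1+\|\mathbf A\|_2^2\le N^{L+c}. \tag{21}$$

2. For every $w\in\operatorname{dom}F$, the vector $\mathbf s(w)$ has integer entries, and

$$\|\mathbf s(w)\|_0\le N^{c-L}n_0,\qquad\mathbf A\mathbf s(w)=\mathbf x(F(w)),\qquad\mathrm{read}(\mathbf s(w))=w. \tag{22}$$

*Proof:* Take $\boldsymbol\Phi$ from Theorem 1 and $\mathbf T$ from Section III. Here $H=O(L^{12}\log N)\le N^{13}$, so $\Gamma_0\le N^{L+O(1)}$.

Apply Lemma 6 to $V_0=\mathbf T(\ker\boldsymbol\Phi)$, with the least admissible $m$ for which $n$ and $n_0$ are integers. Then apply Theorem 2 to $V=\mathbf RV_0$. Define

$$\mathbf s(w)=\mathbf R\mathbf T\mathbf z(w),\qquad\mathbf x(\cdot)=\mathbf A\mathbf R\mathbf T\boldsymbol\Phi^\dagger\mathbf b(\cdot),$$

where $\dagger$ denotes the pseudoinverse. The map $\mathrm{read}$ applies $(\mathbf R\mathbf T)^\dagger$ and then recovers $w$ from $\mathbf z(w)$.

The vector $\mathbf z(w)-\boldsymbol\Phi^\dagger\mathbf b(F(w))$ lies in $\ker\boldsymbol\Phi$. So $\mathbf R\mathbf T$ sends it into $V$, which $\mathbf A$ annihilates. This proves $\mathbf A\mathbf s(w)=\mathbf x(F(w))$. The reading is correct because $\mathbf R\mathbf T$ is injective. The sparsity is at most $2\rho m\cdot DH\cdot D\le N^{O(1)-L}n_0$.

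For a null vector $\mathbf v$ of $\mathbf A$ and $|I|\le n_0$,

$$\|\mathbf v_I\|\le\|\mathbf A_I\mathbf v_I\|=\|\mathbf A_{I^c}\mathbf v_{I^c}\|\le\|\mathbf A\|_2\|\mathbf v_{I^c}\| .$$

Hence $\gamma\le\|\mathbf A\|_2^2$, and (19) gives (21).

All matrices have dimensions $N^{O(L^{12})}$. Projectors and pseudoinverses are computed exactly over the rationals in time polynomial in these dimensions. Rounded Gaussian entries can be sampled in polynomial time up to an exponentially small statistical error. A sufficiently large $c$ covers all constants and makes the total failure probability at most $0.1$. ∎

**Remark 1.** If $L\ge(2c+1)/\epsilon$, the signals $\mathbf s(w)$ satisfy (3). Indeed, by (21) and (22),

$$2\|\mathbf s(w)\|_0(1+\gamma)^{1-\epsilon}\le2N^{2c-\epsilon L}n_0\le n_0 . \tag{23}$$

For fixed $\epsilon$ we can take $L$ constant, and the construction then runs in polynomial time.

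### A. Case of a dictionary known in advance

A decoder prepared by unlimited offline work is modeled as a Boolean circuit that may depend on $\mathbf A$ in any way. Only its size is counted. Write $|\mathbf A|$ for the bit length of $\mathbf A$.

**Theorem 4.** For every $0<\epsilon<1$, the following statements are equivalent.

- **(a)** There is a polynomial $q$ with this property. For every rational $n\times m$ dictionary $\mathbf A$ with the URP and every $b$, some circuit of size $q(|\mathbf A|+b)$ maps $\mathbf A\mathbf s_0$ to $\mathbf s_0$, for all vectors $\mathbf s_0$ of $b$-bit integers whose sparsity obeys (3).
- **(b)** There is a polynomial $q$ such that every injective function with a circuit of size $N$ can be inverted on its range by a circuit of size $q(N)$.

*Proof:* Assume (a), and let $F$ be injective with a circuit of size $N$. We may take $N$ large. Apply Theorem 3 with $L=\lceil(2c+1)/\epsilon\rceil$, and fix a successful outcome of its random choices. The dictionary and the entries of $\mathbf s(w)$ have bit length polynomial in $N$. By (23), the decoder from (a) maps $\mathbf x(F(w))$ to $\mathbf s(w)$. Composing $\mathbf x(\cdot)$, this decoder and $\mathrm{read}$ gives an inverse of polynomial size.

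Assume (b), and let $k$ be the largest integer obeying (3). Then $2k\le n_0<n$. By the URP, the map $\mathbf s\mapsto\mathbf A\mathbf s$ is injective on $k$-sparse vectors of $b$-bit integers. It has a circuit of size polynomial in $|\mathbf A|+b$, and its inverse is the required decoder. ∎

**Remark 1.** The failure of (b) is the circuit form of the existence of worst-case injective one-way functions [22]. Multiplication of pairs of primes, listed in increasing order, is injective and has polynomial-size circuits. So Theorem 3 gives one dictionary for each input length such that decoding it at sparsity (3) factors all such products of that length.

**Remark 2.** The reduction treats each input separately. For any distribution of $w$, a decoder that recovers $\mathbf s(w)$ with some probability inverts $F$ with the same probability. Average-case hardness of $F$ therefore carries over to the signals $\mathbf s(w)$.

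**Remark 3.** The signals have integer entries, so an estimate within distance less than $1/2$ is enough to invert $F$. The lower bound thus also covers decoders that, like SL0, only approximate the solution to a chosen accuracy.

**Remark 4.** The tractable side of the threshold is not special to SL0. Let $I$ index the $n_0$ largest entries of a nonzero null vector $\mathbf v$. Then

$$\|\mathbf v_{I^c}\|^2\le\|\mathbf v_I\|_1\|\mathbf v_{I^c}\|_1/n_0\le\|\mathbf v\|_1^2/(4n_0).$$

By (1), the $k\le n_0$ largest entries have $\ell^1$ norm at most $\frac12\sqrt{k\gamma/n_0}\,\|\mathbf v\|_1$. By the usual null space criterion, Basis Pursuit succeeds when $k\gamma<n_0$.

### B. Case of a dictionary given as input

**Theorem 5.** Fix $0<\epsilon<1$. Consider rational inputs $(\mathbf A,\mathbf x)$, where $\mathbf A$ is $n\times m$ with the URP and $\mathbf x=\mathbf A\mathbf s_0$ for some $\mathbf s_0$ whose sparsity obeys (3). A randomized polynomial-time algorithm that finds $\mathbf s_0$ with probability at least $2/3$ on all such inputs exists if and only if $\mathrm{NP}=\mathrm{RP}$.

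*Proof:* Valiant and Vazirani [23] give a randomized polynomial-time procedure that adds constraints to a formula on $r$ variables. If the formula is satisfiable, the result has exactly one satisfying assignment with probability $\Omega(1/r)$.

Let $F$ be the constant function $0$ whose domain is the set of satisfying assignments of the result. If that set has one element, $F$ is injective. Apply Theorem 3 with $L=\lceil(2c+1)/\epsilon\rceil$, and run the supposed algorithm on $(\mathbf A,\mathbf x(0))$ up to its time bound. Apply $\mathrm{read}$ to its answer, and accept only if the assignment obtained satisfies the formula.

An unsatisfiable formula is never accepted. By (22) and (23), a satisfiable one is accepted with probability $\Omega(1/r)$. Repetition gives $\mathrm{NP}=\mathrm{RP}$.

Conversely, deciding whether there is a $k$-sparse solution supported in a given set is a problem in NP. If $\mathrm{NP}=\mathrm{RP}$, polynomially many such decisions, each with small error probability, find a sparsest solution. By the URP it equals $\mathbf s_0$. ∎

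**Remark 1.** Condition (3) of [1] reads $a\,\delta^{\min}_{\lceil2ka\rceil}+\|\mathbf A\|_2\le a$, where $a>1$ and $\delta^{\min}$ is the lower restricted isometry constant. The derivation there yields $\|\mathbf A\|_2^2$. The two forms agree for the orthonormal rows assumed in [1], but for other normalizations the square cannot be dropped. Our dictionaries have $\delta^{\min}_{n_0}=0$, and for $L\ge3c+2$ they satisfy the unsquared condition with $a=N^{(L+c)/2}$. Polynomial-time recovery under that condition would therefore imply $\mathrm{NP}=\mathrm{RP}$.

### C. Case of a logarithmic gain

**Theorem 6.** Let $0<\delta<1$. Suppose that for infinitely many $N$, some injective function with a circuit of size $N$ has no inverse of size $2^{N^\delta}$. Then there is a constant $C$ such that statement (a) of Theorem 4 is false even when (3) is replaced by

$$k\le\frac{n_0}2\min\Big\{1,\ \frac{(1+\ln(1+\gamma))^C}{1+\gamma}\Big\}. \tag{24}$$

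*Proof:* Take $C=2c(2c+1)/\delta$, and apply Theorem 3 with $L=\lceil N^{\delta/(2c)}\rceil$.

The function $(1+\ln\Gamma)^C/\Gamma$ equals $1$ at $\Gamma=1$, rises, and then falls. So the right side of (24) is nonincreasing in $\gamma$. By (21), for large $N$ it is at least

$$\tfrac12n_0\min\{1,L^CN^{-L-c}\}\ge N^{c-L}n_0 .$$

Thus all the signals $\mathbf s(w)$ obey (24). As in Theorem 4, a decoder of polynomial size would give an inverse of size

$$N^{O(L^c)}=2^{O(N^{\delta/2}\log N)} .$$

For large $N$ this is less than $2^{N^\delta}$, a contradiction. ∎

## VI. Conclusion

The factor $1+\gamma$ in the SL0 guarantee of [1] comes from an argument about local concavity of a particular cost function. We have shown that its exponent is nevertheless the best possible for efficient decoders, even with exact measurements and a unique sparse solution. Lowering it for dictionaries known in advance is equivalent to inverting all injective circuits efficiently. Lowering it for dictionaries given as input is equivalent to $\mathrm{NP}=\mathrm{RP}$.

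Two questions are not settled here. One is whether a fixed dictionary can be hard within a constant factor of (2), in particular for bounded $\gamma$. The other is whether hardness at this threshold persists when $\gamma$ is close to $m$, since in our construction it is at most a small power of $m$.
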